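# Learning to Select from Choice-Based Feedback: The Exact Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many customer choices are needed to find the best of $K$ items with error probability $\delta$, when display sets are chosen adaptively and preferences are $p$-separable. Yang and Feng showed that Nested Elimination attains the optimal worst-case coefficient of $\log(1/\delta)$, with a residual that grows linearly in $K$. We introduce Graded Nested Elimination, whose worst-case residual is at most $C/(1-p)^2$ for an absolute constant $C$ and all $K$, $p$ and $\delta$. As $\delta\to0$, its worst-case expected sample size is within $o(1)$ samples of the optimum, which we determine explicitly. A variant keeps both guarantees and attains the instance-specific lower bound outside the class of hardest instances. It strictly improves the coefficient of Nested Elimination on every such instance. The main tool is a reflection inequality for elimination procedures whose choice probabilities change with the display set.

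## 1. Introduction

A firm that must pick one of $K$ prototypes can show subsets of them to customers and record what each customer chooses. Every answer has a cost, so the firm wants to reach a prescribed confidence with few answers. This matters most when there are many candidates and customers distinguish them only weakly.

Feng, Caldentey and Ryan (2022) formulated this problem for the $p$-separable family, in which a worse item is chosen at most $p$ times as often as a better one. They proved a lower bound of about $\log(1/\delta)/I_*(f)$ for each preference $f$ and found the worst-case rate $I^{\rm OA}=\min_f I_*(f)$. The closest work to ours is Yang and Feng (2023). Their main theorem states that Nested Elimination (NE), run with threshold $\log((2^{K-1}-1)/\delta)/\log(1/p)$, has error probability at most $\delta$ and satisfies

$$
\mathbb E_f[\tau]\le \frac{\log(1/\delta)}{I^{\rm N}(f)}+C_f . \tag{1}
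$$

Here $I^{\rm OA}\le I^{\rm N}(f)\le I_*(f)$, and $C_f$ does not depend on $\delta$.

Both terms in (1) leave room for improvement. The constant $C_f$ contains $\log(2^{K-1}-1)/I^{\rm N}(f)$, which exceeds the leading term once $K$ is larger than about $\log_2(1/\delta)$. The coefficient $1/I^{\rm N}(f)$ is known to be optimal only in the worst case, and Yang and Feng list its comparison with $1/I_*(f)$ as an open direction.

### 1.1. Summary of Contributions

We improve both terms.

(i) *A residual free of $K$ and $f$.* We first show that $2^{K-1}-1$ can be replaced by $K-1$, which is sharp for NE. We then let the threshold depend on the number of active items. The resulting policy, Graded Nested Elimination (GNE), needs at most $\log(1/\delta)/I^{\rm OA}+C/(1-p)^2$ samples in expectation, for an absolute constant $C$. It also satisfies (1). See Theorem 1.

(ii) *The minimax sample complexity up to $o(1)$.* The optimal worst-case expected sample size is $T_*(\delta)+o(1)$, where $T_*$ is the value of an explicit convex program, and GNE attains it. Up to a rounding term between $0$ and $11/8$ samples,
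$$T_*(\delta)=\frac{\log(1/\delta)+H}{I^{\rm OA}},$$
where $H<1.54$ is an explicit entropy. See Theorem 2 and Proposition 2.

(iii) *The best coefficient on every instance.* We express $I_*(f)$ as a linear program with closed-form entries, and show that $I_*(f)>I^{\rm N}(f)$ outside the class of hardest instances. One policy attains $I_*(f)$ on all these instances while keeping the guarantees of (i) and (ii). On the hardest instances, no policy that is minimax up to $o(1)$ can improve the coefficient in (1). See Theorem 3.

**Methodological Innovations.** The factor $2^{K-1}-1$ comes from a union bound over the sets of items that might outlast the best one. We avoid it by comparing the probability of a score vector with that of a rearranged score vector (Lemma 3). The same inequality bounds the time lost through eliminations made in the wrong order.

### 1.2. Literature Review

Comparing a sample path with relabeled copies of itself is a classical device in sequential selection (Bechhofer et al. 1968, Levin and Robbins 1981, Leu and Levin 1999). There, each population has a fixed parameter. Here the odds between two items may change whenever a third is removed, so the comparison fails path by path. We recover it after summing over paths, by an induction modeled on the method of moving planes (Gidas et al. 1979).

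For finitely many hypotheses, Lorden (1977) obtained optimality up to $o(1)$ samples without a choice of experiments. Keener (1984), Lalley and Lorden (1986) and Peng and Cheng (2026) studied lower-order terms when experiments can be chosen. Our guarantees must hold over a continuum of preferences, and those of Theorem 1(i) and (ii) are uniform in $K$. Splitting the error budget in proportion to cost, which produces an entropy, also underlies the gap entropy of best arm identification (Chen et al. 2017, Aronow et al. 2026).

First-order instance optimality by itself is known in great generality (Chernoff 1959, Garivier and Kaufmann 2016, Degenne and Serré 2026). Theorem 3 adds that it is compatible with exact minimax optimality, except on an explicit class. Its verification step follows the explore-and-verify scheme of Karnin (2016) and uses e-variables (Grünwald et al. 2024). Our screening step is a version of successive halving (Karnin et al. 2013).

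## 2. Problem Setup and Preliminaries

**Preferences.** A preference $f$ assigns to each display set $S\subseteq[K]$ with $|S|\ge2$ a distribution $f(\cdot|S)$ with support $S$. It belongs to $\mathcal M_p$ if there is a ranking such that $f(j|S)\le p f(i|S)$ whenever $i,j\in S$ and $i$ ranks above $j$. The parameter $p\in(0,1)$ is known. In the analysis we label items by their true rank, so item 1 is best and $[k]$ is the set of the $k$ best items.

An Ordinal Attraction (OA) preference chooses the $j$th best item of every display set with probability proportional to $p^{j-1}$. The class $\mathcal H\subset\mathcal M_p$ of *hardest instances* consists of the preferences that agree with OA on $[2],\dots,[K]$.

**Problem Formulation.** A policy chooses display sets adaptively, possibly at random, and observes one choice, or *vote*, per display. It stops after $\tau$ votes and recommends an item. It is $\delta$-PAC if, for every $f\in\mathcal M_p$, it stops almost surely and errs with probability at most $\delta$. A PAC family has one such policy for each $\delta$.

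**Other Notations.** Put $L=\log(1/\delta)$, $\theta=\log(1/p)$ and $\varepsilon=1-p\le\theta$. Define

$$
b_m=1-p^m,\qquad a_m=b_{m-1}-(m-1)\varepsilon p^{m-1},\qquad w_2=\frac{1+p}{\varepsilon},\qquad w_m=\frac{\varepsilon p^{m-1}}{a_m}\quad(m\ge3).
$$

Let $w=\sum_{m=2}^K w_m$, $\mu_m=w_m/w$ and $H=\sum_{m=2}^K\mu_m\log(1/\mu_m)$. The letter $C$ denotes absolute constants that may change from line to line.

**Fact 1** (Feng et al. 2022). *Let $I_*(f)=\sup_\lambda\inf_g\sum_S\lambda(S)\,{\rm KL}(f(\cdot|S)\|g(\cdot|S))$, where $\lambda$ is a distribution on display sets and $g\in\mathcal M_p$ has a different best item from $f$. Every $\delta$-PAC policy has $\mathbb E_f[\tau]\ge(L-\log2.4)/I_*(f)$. The minimum of $I_*$ is attained at OA and equals $I^{\rm OA}=\theta/w$.*

For $S=\{s_1<\dots<s_n\}$ and $2\le m\le n$, put $d_m(S)=\sum_{j<m}\big(f(s_j|S)-f(s_m|S)\big)$. The rate in (1) is $I^{\rm N}(f)=\theta/\sum_{n=2}^K t_n$, where the numbers $t_n=t_n(f)$ solve the triangular system

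$$
\sum_{n=m}^K d_m([n])\,t_n=1,\qquad m=2,\dots,K. \tag{2}
$$

In the notation of Yang and Feng, $t_n=D(f,K-n+1)$. On $\mathcal H$ we have $I^{\rm N}=I^{\rm OA}$.

## 3. The Learning-to-Select Problem

Section 3.1 defines GNE and Section 3.2 states its guarantees. The remaining subsections treat general instances, earlier policies and the ideas behind the proofs. All proofs are in the appendices.

### 3.1. The Graded Nested Elimination Algorithm

Let $W(i)$ be the number of votes received by item $i$. The *margin* of an active set $S$ is $Y=\sum_{i\in S}\big(W(i)-\min_{j\in S}W(j)\big)$.

> **Algorithm 1: NE with integer thresholds $1\le M_2\le\dots\le M_K$.**
> Start with all items active and all scores zero. While the active set $S$ has $n\ge2$ items:
> - if $Y\ge M_n$, remove an item of lowest score, breaking ties uniformly at random;
> - otherwise display $S$ and record the vote.
>
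> Recommend the last active item.

With equal thresholds this is the algorithm of Yang and Feng. To choose unequal ones, let $\varphi$ be the piecewise linear function that equals $p^x$ at the integers, and define

$$
T_*(\delta)=\min\Big\{\sum_{k=2}^K w_km_k:\ \sum_{k=2}^K\varphi(m_k)\le\delta,\ \ m_k\ge1\Big\}. \tag{3}
$$

The weights $w_k$ decrease, so a minimizer can be taken nondecreasing.

> **Algorithm 2: GNE.** Let $\Lambda=\max\{30,\varepsilon L/\theta\}$, $N=\lceil\Lambda^4\rceil$ and $\bar m=1+(L+6\log\Lambda)/\theta$.
> 1. Let $(m_k)$ be a nondecreasing minimizer of (3) at level $(1-2/\Lambda)\delta$. Draw $U$ uniformly from $[0,1)$ and set $M_k=\lfloor\min\{m_{\min(k,N)},\bar m\}+U\rfloor$.
> 2. If $K>N$ and $\varepsilon<\Lambda^{-2}$, screen the items. Display all of them $\lceil4\Lambda/\varepsilon\rceil$ times and keep those that receive a vote. While $n>N$ items remain, display them $\lceil16(4\Lambda+2\log n)/(\varepsilon b_n)\rceil$ times and keep the $\lceil n/2\rceil$ with most votes in that round.
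> 3. Run Algorithm 1 on the remaining items, from zero scores.

For fixed $K$ and $p$, Step 2 is skipped once $\delta$ is small.

### 3.2. Theoretical Analysis of GNE

**Theorem 1 (Sample complexity of GNE).** *GNE is $\delta$-PAC and has the following properties.*

*(i) There is an absolute constant $C$ such that, for all $K\ge2$, all $p,\delta\in(0,1)$ and all $f\in\mathcal M_p$,*
$$\mathbb E_f[\tau]\le\frac{\log(1/\delta)}{I^{\rm OA}}+\frac{C}{(1-p)^2}.$$

*(ii) For fixed $p$, $\ \sup_f\mathbb E_f[\tau]\le T_*(\delta)+o(1)$ as $\delta\to0$, uniformly in $K$.*

*(iii) For every $f\in\mathcal M_p$, the bound (1) holds with a constant $C_f$ independent of $\delta$.*

The proof, in Appendix A, rests on the following explicit result.

**Proposition 1 (Arbitrary thresholds).** *For every $f\in\mathcal M_p$, Algorithm 1 satisfies*
$$\mathbb P(\text{error})\le\sum_{n=2}^Kp^{M_n},\qquad \mathbb E[\tau]\le\frac{\theta M_K+1+\log K}{I^{\rm OA}}.$$

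**Information-Theoretic Lower Bound.** Part (ii) of Theorem 1 cannot be improved.

**Theorem 2 (Exact lower bound).** *Fix $K$ and $p$. Every PAC family has $\sup_f\mathbb E_f[\tau]\ge T_*(\delta)-o(1)$. If it also has $\sup_f\mathbb E_f[\tau]\le T_*(\delta)+o(1)$, then $\mathbb E_f[\tau]\ge(1-o(1))L/I^{\rm OA}$ for every $f\in\mathcal H$.*

Thus the minimax sample complexity is $T_*(\delta)+o(1)$. The next result evaluates it.

**Proposition 2 (Value of $T_*$).** *For all $K$ and $p$, we have $H<1.54$. Moreover $0\le T_*(\delta)-(L+H)/I^{\rm OA}\le w$, and this difference is at most $11/8$ when $\delta\le p$.*

For $K\ge3$ and $p\ge1/2$, we have $H/I^{\rm OA}\ge w_3\log2/\theta\ge(\log 2)/(16\varepsilon^2)$. The order $(1-p)^{-2}$ in Theorem 1(i) is therefore necessary.

### 3.3. Discussion: Optimality Beyond the Hardest Instances

Fix $m\ge2$ and a display set $S\ni m$. Let $s_1<\dots<s_h$ be the items of $S$ that are better than $m$, and put $x_0=f(m|S)$ and $x_j=f(s_j|S)$. Let

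$$
c=\max_{0\le k\le h}\frac{x_0+\dots+x_k}{1+p+\dots+p^k},\qquad Q_m(S)=\sum_{j=0}^{\ell}x_j\log\frac{x_j}{cp^j},
$$

where the maximum is attained at $k=\ell$. Set $Q_m(S)=0$ if $m\notin S$.

**Proposition 3 (The instance-specific rate).** *For every $f\in\mathcal M_p$,*
$$I_*(f)=\max_\lambda\min_{2\le m\le K}\sum_S\lambda(S)Q_m(S).$$
*If $f\notin\mathcal H$, then $I_*(f)>I^{\rm N}(f)>I^{\rm OA}$.*

So NE is suboptimal in the leading term on every instance outside $\mathcal H$. A short pilot can detect such instances. Near $\mathcal H$ the pilot is asymptotically free, because GNE reuses its votes.

**Theorem 3 (Simultaneous optimality).** *For each $K$ and $p$ there is a PAC family that satisfies Theorem 1(i) and (iii), has $\sup_f\mathbb E_f[\tau]=T_*(\delta)+o(1)$, and has*
$$
\lim_{\delta\to0}\frac{\mathbb E_f[\tau]}{\log(1/\delta)}=\begin{cases}1/I_*(f),&f\notin\mathcal H,\\ 1/I^{\rm OA},&f\in\mathcal H.\end{cases}
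$$
*No PAC family with worst case $T_*(\delta)+o(1)$ has a smaller leading coefficient at any $f\in\mathcal M_p$.*

### 3.4. Discussion: Comparisons with Previous Policies

Proposition 1 already improves NE without changing the algorithm. With the common threshold $M=\lceil(L+\log(K-1))/\theta\rceil$, NE is $\delta$-PAC and

$$\sup_f\mathbb E_f[\tau]\le(L+2\log K+1+\theta)/I^{\rm OA}.$$

For $K=15$ and $\delta=0.01$, this halves the threshold of Yang and Feng: before rounding, $\theta M$ falls from $14.3$ to $7.2$. No smaller constant can replace $K-1$ (Remark 1 in Appendix A.4). Removing the dependence on $K$ from the limiting residual therefore requires unequal thresholds.

### 3.5. Discussion: Key Technical Insights

**The thresholds.** Under OA, raising $M_k$ by one costs about $w_k$ samples, and stage $k$ contributes about $p^{M_k}$ to the error. The best split gives stage $k$ the share $\mu_k$ of $\delta$. Since $\mu_k\le1/(k(k-1))$ for $k\ge3$, the entropy of this split is bounded.

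**The lower bound.** The usual argument lets each of $K-1$ alternatives use the whole error budget. A nearly optimal policy, however, sees the full set often enough to learn the whole ranking. This makes the $K-1$ ways of erring disjoint, so they must share one budget.

## 4. Conclusions and Future Work

Graded thresholds make nested elimination minimax optimal to within $o(1)$ samples, with a worst-case residual that does not grow with the number of items. We have not optimized the constant $C$, and the rate we prove for the $o(1)$ term is slow. The policy of Theorem 3 samples every display set in its second phase, so an efficient version would be of interest. The analogous questions for full rankings and for capacity constraints are not treated here.

## References

Aronow PM, Kallus N, Lopatto P (2026) A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Bechhofer RE, Kiefer J, Sobel M (1968) *Sequential Identification and Ranking Procedures*. University of Chicago Press.

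Chen L, Li J, Qiao M (2017) Towards instance optimal bounds for best arm identification. *COLT*.

Chernoff H (1959) Sequential design of experiments. *Ann. Math. Statist.* 30:755–770.

Degenne R, Serré G (2026) The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Feng Y, Caldentey R, Ryan CT (2022) Robust learning of consumer preferences. *Oper. Res.* 70:918–962.

Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *COLT*.

Gidas B, Ni WM, Nirenberg L (1979) Symmetry and related properties via the maximum principle. *Comm. Math. Phys.* 68:209–243.

Grünwald P, de Heide R, Koolen W (2024) Safe testing. *J. Roy. Statist. Soc. B* 86.

Karnin Z (2016) Verification based solution for structured MAB problems. *NeurIPS*.

Karnin Z, Koren T, Somekh O (2013) Almost optimal exploration in multi-armed bandits. *ICML*.

Keener R (1984) Second order efficiency in the sequential design of experiments. *Ann. Statist.* 12:510–532.

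Lalley SP, Lorden G (1986) A control problem arising in the sequential design of experiments. *Ann. Probab.* 14:136–172.

Leu CS, Levin B (1999) On the probability of correct selection in the Levin–Robbins sequential elimination procedure. *Statist. Sinica* 9:879–891.

Levin B, Robbins H (1981) Selecting the highest probability in binomial or multinomial trials. *Proc. Natl. Acad. Sci. USA* 78:4663–4666.

Lorden G (1977) Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.* 5:1–21.

Peng C, Cheng J (2026) Beyond KL divergence in sequential experiment design. arXiv:2612.34882.

Yang J, Feng Y (2023) Learning to select and rank from choice-based feedback: A simple nested approach. arXiv:2307.09295, version of August 2026.

## Appendix A. Analysis of Graded Nested Elimination

### A.1. Preliminaries

Put $h_1=0$, $h_m=m(m-1)w_m$ for $m\ge2$, and $\gamma_j=(h_j-h_{j+1})/j$.

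**Lemma 1.**

*(a) $\sum_{m=2}^nw_ma_m=b_n$, $\ a_1=0$, and $a_{m+1}-a_m=m\varepsilon^2p^{m-1}$.*

*(b) The sequence $(h_m)_{m\ge2}$ is nonincreasing, and $h_m\le2p/\varepsilon$ for $m\ge3$. Hence $w_m$ is strictly decreasing, $w_m\le8/(\varepsilon m^2)$ and $w\le(1+2p)/\varepsilon$. Also $w_m\le6w_{m+1}/p^2$.*

*(c) $\gamma_1<0$, and $0\le\gamma_j\le\min\{jw_j,\,18/(\varepsilon j^2)\}$ for $j\ge2$.*

*Proof.* Part (a) is immediate from the definitions. Let $u=\varepsilon/p$, so that $1+u=1/p$. For $m\ge3$, Taylor's formula gives

$$
\frac1{h_m}=\frac{(1+u)^m-1-mu}{u\,m(m-1)}=u\int_0^1(1-s)(1+su)^{m-2}\,ds .
$$

Thus $ph_m\le h_{m+1}\le h_m\le2/u<h_2$. Using $(1+su)^{m-2}\ge(m-2)su$, we also get $h_m\le6/((m-2)\varepsilon^2)$. For $m\ge3$ it follows that $w_m\le2w_{m+1}/p$ and $\gamma_m\le\varepsilon h_m/m\le18/(\varepsilon m^2)$. Finally, $w_2/w_3=(1+p)(1+2p)/p^2$ and $\gamma_2\le w_2\le2/\varepsilon$. ∎

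For an active set $S=\{s_1<\dots<s_n\}$ and $m\le n$, define
$$G_m=\sum_{j<m}\big(W(s_j)-W(s_m)\big).$$

**Lemma 2.** *The law $f(\cdot|S)$ is a mixture of the OA laws on $\{s_1,\dots,s_k\}$, $1\le k\le n$. For $2\le m\le n$, the change $\xi$ of $G_m$ caused by one vote satisfies*
$$\mathbb E\xi=d_m(S)\ge a_m/b_n,\qquad \mathbb E\xi^2\le(2/\varepsilon)\,\mathbb E\xi .$$
*For $m=2$, the first inequality is strict unless $f(\cdot|S)$ is OA.*

*Proof.* The sequence $f(s_j|S)/p^{j-1}$ is nonincreasing, which gives the mixture. Under a component with $k<m$, we have $\xi=1$. Under a component with $k\ge m$, we have $\mathbb E\xi=a_m/b_k$ and
$$\mathbb E\xi^2/\mathbb E\xi=1+m(m-1)\varepsilon p^{m-1}/a_m\le1+2p/\varepsilon\le2/\varepsilon.$$
Average over $k$. ∎

*Stage $n$* of Algorithm 1 is the period with $n$ active items. It may contain no vote. It ends at time $T_n$ with margin $Y_n$. A vote raises the margin by at most one, and a removal does not raise it. So the margin never exceeds $M_K$, we have $M_n\le Y_n\le M_K$, and $Y_n=M_n$ if stage $n$ contains a vote.

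Within a stage, $G_2$ has drift at least $\varepsilon^2$ and $|G_2|\le M_K$. By optional stopping, at any moment,

$$
\mathbb E[\text{votes remaining in the current stage}\mid\text{past}]\le2M_K/\varepsilon^2. \tag{4}
$$

In particular $\mathbb E\tau<\infty$, which justifies the later uses of optional stopping.

### A.2. A Reflection Inequality

Let $P_n(S,x)$ be the probability that stage $n$ ends with active set $S$ and scores $x\in\mathbb Z^S$.

**Lemma 3.** *Let $i<j$ belong to $S$, let $x_i\le x_j$, and let $x'$ be $x$ with these two entries exchanged. Then $P_n(S,x)\le p^{x_j-x_i}P_n(S,x')$.*

*Proof.* The vectors $x$ and $x'$ have the same margin. We may assume it is at least $M_n$, since otherwise both sides vanish.

Consider the sequence of votes and removals that precedes the removal ending stage $n$. Its *skeleton* is obtained by replacing each vote for $i$ or $j$ by a star. It suffices to prove the inequality for each skeleton that leads to $S$, gives the other items of $S$ their scores in $x$, and has $x_i+x_j$ stars.

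The skeleton fixes, at all times, the active set, the other scores and the sum $W(i)+W(j)$. A way of filling in the stars is a path $z_0=0,z_1,z_2,\dots$ of $W(i)-W(j)$, with steps $\pm1$. Up to a factor that depends only on the skeleton, its probability is the product of two kinds of factors:

- For the $u$th star, cast on the set $S_u$, the factor is $f(i|S_u)$ for a step up and $f(j|S_u)$ for a step down.
- For each $u\ge0$ there is a factor $\psi_u(z_u)$. It is the product of the probabilities of the decisions that the skeleton prescribes while exactly $u$ stars have occurred.

Each $\psi_u(z)$ is a nonincreasing function of $|z|$. Indeed, a decision to display has probability $\mathbf 1\{Y<M_k\}$, where $k$ is the number of active items, and $Y$ is nondecreasing in $|z|$. A decision to remove $a\notin\{i,j\}$ has probability

$$
\mathbf 1\Big\{\sum_{l\text{ active}}W(l)-kW(a)\ge M_k\Big\}\cdot\frac{\mathbf 1\{a\text{ has lowest score}\}}{\#\{\text{active items of lowest score}\}}.
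$$

The first factor does not depend on $z$. As $|z|$ grows, $\min\{W(i),W(j)\}$ strictly decreases. The second factor is constant while this minimum exceeds $W(a)$, is no larger when it equals $W(a)$, and is zero afterwards.

Let $\nu_u(z)$ be $p^{z/2}$ times the total weight of the paths of length $u$ that end at $z$. Then

$$
\nu_u(z)=\psi_u(z)\big[\alpha\,\nu_{u-1}(z-1)+\beta\,\nu_{u-1}(z+1)\big],
$$

where $\alpha=\sqrt p\,f(i|S_u)$ and $\beta=f(j|S_u)/\sqrt p$. Separability gives $\alpha\ge\beta$. We claim that

$$
\nu_u(y)\le\nu_u(z)\quad\text{whenever } y<z,\ \ y+z\le0,\ \ y\equiv z\equiv u \pmod 2. \tag{5}
$$

For $u=0$ this holds because $y<0$. For the induction step write $\nu=\nu_{u-1}$. The bracket at $z$ minus the bracket at $y$ equals

$$
\beta[\nu(z-1)-\nu(y+1)]+\beta[\nu(z+1)-\nu(y-1)]+(\alpha-\beta)[\nu(z-1)-\nu(y-1)].
$$

Each term is nonnegative by the induction hypothesis. Also $|z|\le|y|$, so $\psi_u(z)\ge\psi_u(y)$. This proves (5). Taking $u=x_i+x_j$ and $z=-y=x_j-x_i$ proves the lemma. ∎

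Let $R_n\in[n]$ be the rank, within the active set, of the item removed in stage $n$. Let $y^n=(y^n_1,\dots,y^n_{n-1})$ list the leads of the survivors over that item, from the best survivor to the worst. Put $\Delta_n=\sum_{j\ge R_n}y^n_j$. This is the total lead of the survivors that are worse than the removed item.

Apply Lemma 3 to $s_i$ and $s_{i+1}$, and sum over the active set and the lowest score. The tie-breaking probability is the same on both sides, so

$$
\mathbb P(R_n=i,\ y^n=y)\le p^{y_i}\,\mathbb P(R_n=i+1,\ y^n=y),\qquad i<n. \tag{6}
$$

Iterating (6) gives, for every set $E$ and every $x\ge0$,

$$
\mathbb P(R_n=i,\ y^n\in E)\le\frac{\mathbb P(y^n\in E)}{n-i+1},\qquad\quad \mathbb P(R_n=i,\ \Delta_n\ge x)\le p^x. \tag{7}
$$

### A.3. Proof of Proposition 1 and a Refinement

**Error probability.** If item 1 is removed in stage $n$, then $R_n=1$ and $\Delta_n=Y_n\ge M_n$. By (7), this has probability at most $p^{M_n}$.

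**An identity for the stopping time.** In stage $n$, define the potential
$$\Phi=\sum_{m=2}^nw_mG_m+\sum_{m>n}w_mY_m.$$
It starts at $0$ and ends at $\sum_mw_mY_m$. Let
$$A_m=\sum_{t\le T_m}\big(d_m(S_t)-a_m/b_{|S_t|}\big),\qquad A=\sum_m w_mA_m,$$
where $S_t$ is the set displayed at time $t$. All summands are nonnegative by Lemma 2. By Lemma 1(a), the conditional mean changes of $\Phi$ at the votes add up to $\tau+A$.

Write $\sum_{m\le n}w_mG_m=\sum_jc_jW(s_j)$. Then $\sum_jc_j=0$ and $c_{j+1}-c_j=\gamma_j$. The value of $\Phi$ after a removal is obtained by moving the removed item to the end of the list $s_1,\dots,s_n$ in this linear form. So the removal lowers $\Phi$ by $J_n=\sum_{j=R_n}^{n-1}\gamma_jy^n_j$. Optional stopping yields

$$
\mathbb E\tau+\mathbb EA=\sum_mw_m\mathbb EY_m+\sum_n\mathbb EJ_n. \tag{8}
$$

**The explicit bound.** By (6), $\mathbb P(R_n\le j,\ y^n=y)\le\frac{j}{n-j}\,p^{y_j}\,\mathbb P(y^n=y)$. Since $xp^x\le1/(e\theta)$ and $\gamma_1<0$,

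$$
\sum_n\mathbb EJ_n\le\frac1{e\theta}\sum_{j\ge2}j\gamma_j\sum_{n=j+1}^K\frac1{n-j}\le\frac{h_2(1+\log K)}{e\theta}\le\frac{w(1+\log K)}\theta .
$$

Together with $Y_m\le M_K$, $A\ge0$ and (8), this proves Proposition 1. ∎

The losses in (8) are the overshoots $Y_m-M_m$ and the terms $J_n$. We now show that they are small or are paid for by the excess drift $A$.

**Proposition 4.** *There is an absolute constant $\Lambda_1>30$ with the following property. Suppose that $\Lambda\ge\Lambda_1$, $K\le2\Lambda^4$, $p\ge\Lambda^{-1/40}$ and*
$$\Lambda-1\le\varepsilon M_2\le\varepsilon M_K\le\Lambda+6\log\Lambda+2.$$
*Then Algorithm 1 has $\mathbb E_f\tau\le\sum_mw_mM_m+\Lambda^{-1/100}/\varepsilon^2$ for every $f\in\mathcal M_p$.*

*Proof.* All inequalities below hold once $\Lambda$ exceeds an absolute constant. Put $\eta=\Lambda^{-1/10}$ and $\zeta=\Lambda^{3/4}/\varepsilon$. Let $r$ be the largest $m\le K$ with $\varepsilon w_m\ge\eta$. Lemma 1 gives $2\le r\le2\Lambda^{1/20}$. If $r<K$, then $w_r\le6\eta/(p^2\varepsilon)\le6\sqrt\eta/\varepsilon$. Hence

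$$
\max\{w_j,\gamma_j\}\le\varepsilon^{-1}\min\{18j^{-2},6j\sqrt\eta\}\le18\,\varepsilon^{-1}\eta^{1/8}j^{-5/4},\qquad r\le j<K. \tag{9}
$$

**Step 1 (A good event).** Let $\rho$ be the stage in which an item of $[r]$ is first removed. Until that removal, $s_j=j$ for $j\le r$. So for $2\le m\le r$,
$$G_m(t)=a_mV_t+A_m(t)+Z_m(t).$$
Here $V_t=\sum_{t'\le t}1/b_{|S_{t'}|}$, the term $A_m(t)\in[0,A_m]$ is a partial sum of $A_m$, and $Z_m$ is a martingale. By Lemma 2 and optional stopping,
$$\mathbb EZ_m(T_\rho)^2\le(2/\varepsilon)\,\mathbb EG_m(T_\rho)\le2M_K/\varepsilon,$$
where $G_m(T_\rho)$ is evaluated just before that removal.

Let $\mathcal G$ be the event that all of the following hold:

1. $A\le\eta\zeta/\varepsilon$.
2. $|Z_m(t)|\le\zeta$ for all $m\le r$ and $t\le T_\rho$.
3. $\Delta_n\le\zeta$ for all $n$.
4. For no $i<j$ does $W(i)-W(j)$ fall from at least $3\zeta$ to at most $\zeta$ while both items are active.

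We bound the four failure probabilities by Markov's inequality, Doob's inequality, (7), and the maximal inequality for $p^{W(i)-W(j)}$. The last process is a supermartingale while both items are active. Since $p^\zeta\le\exp(-\Lambda^{3/4})$, we obtain

$$
\mathbb P(\mathcal G^c)\le\varepsilon^2\Lambda^{-0.65}\,\mathbb EA+C\Lambda^{-0.45}. \tag{10}
$$

**Step 2 (Behavior on $\mathcal G$).** On $\mathcal G$ we have $A_m\le\zeta$ for $m\le r$. Thus $|G_m-a_mV_t|\le2\zeta$ until the end of stage $\rho$.

Suppose that at such a moment $G_k\ge M_2/2$ for some $k\le r$. Then $a_rV_t\ge M_2/2-2\zeta$. The choice of $r$ gives $\varepsilon^2p^{r-2}\ge\eta a_r$. So for every $j<r$, Lemma 1(a) yields

$$
W(j)-W(j+1)=\frac{G_{j+1}-G_j}{j}\ge\varepsilon^2p^{j-1}V_t-4\zeta\ge\eta\Big(\frac{M_2}2-2\zeta\Big)-4\zeta\ge4\zeta. \tag{11}
$$

We claim that, on $\mathcal G$,

$$
y^n_i+\dots+y^n_{n-1}>\zeta\quad\text{for all $n$ and all } i<\min\{n,r\},\qquad\text{and}\qquad Y_m=M_m\quad\text{for all }m<r. \tag{12}
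$$

First let $n>\rho$, so that all of $[r]$ survives stage $n$. If the sum in (12) were at most $\zeta$, we would have $G_i\ge M_2-r\zeta\ge M_2/2$. Then (11) would give $y^n_i\ge4\zeta$, a contradiction.

At the end of stage $\rho$, an item $k\le r$ is removed, and $G_k=Y_\rho-\Delta_\rho\ge M_2/2$. So (11) applies and forces $k=r$. By condition 3, the active items worse than $r$ have scores at most $W(r)+\zeta$. Hence each item $i<r$ leads every worse active item by at least $3\zeta$. By condition 4, these leads stay above $\zeta$.

The items of $[r-1]$ therefore outlast all others and leave in the correct order. It follows that $y^n_i>\zeta$ for $n\le\rho$ and $i<\min\{n,r\}$. For $m<r$, stage $m$ then starts with margin
$$Y_{m+1}-m\min_iy^{m+1}_i<M_K-\zeta<M_2.$$
So it contains a vote, and $Y_m=M_m$. This proves (12).

**Step 3 (Summing the losses).** We always have $Y_K=M_K$ and $Y_m-M_m\le7\log\Lambda/\varepsilon$. By (9) and (12),

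$$
\sum_mw_m\mathbb E(Y_m-M_m)\le C\varepsilon^{-2}\log\Lambda\,\big(\mathbb P(\mathcal G^c)+\eta^{1/8}\big).
$$

If $R_n=n$, then $J_n=0$. If $R_n=i<n$, then $J_n\le18\varepsilon^{-1}i^{-5/4}\Delta_n$, with an extra factor $\eta^{1/8}$ when $i\ge r$. Put $\zeta_0=6\log\Lambda/\varepsilon\le\zeta$. The two parts of (7) give

$$
\mathbb E[\Delta_n;R_n=i]\le M_K\Lambda^{-6}+\frac{\zeta_0}{n-i+1}\,\mathbb P\big(y^n_i+\dots+y^n_{n-1}\le\zeta_0\big).
$$

For $i<r$, the last probability is at most $\mathbb P(\mathcal G^c)$ by (12). Sum over $i<n\le2\Lambda^4$ and substitute into (8):

$$
\mathbb E\tau+\mathbb EA\le\sum_mw_mM_m+C\varepsilon^{-2}\log^2\Lambda\,\big(\mathbb P(\mathcal G^c)+\Lambda^{-1/80}\big).
$$

Now insert (10). The coefficient of $\mathbb EA$ on the right is $C\Lambda^{-0.65}\log^2\Lambda\le1$, so this term is absorbed by the left side. The remaining error is at most $\Lambda^{-1/100}/\varepsilon^2$. ∎

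### A.4. Stage Lengths for a Fixed Number of Items

**Lemma 4.** *Fix $K$, $p$ and $c>0$, and let $M_k=L/\theta+O(1)$ for all $k$. Consider preferences with $f(i|[n])-f(i+1|[n])\ge c$ for all $i<n\le K$. Uniformly over these, as $L\to\infty$, Algorithm 1 has $\mathbb E\tau=L/I^{\rm N}(f)+O(1)$. With probability $1-O(L^{-4})$, it removes $K,K-1,\dots,2$ in this order, and stage $n$ has $t_nL/\theta+O(L^{2/3})$ votes.*

*Proof.* Let $\tau^\circ$ be the time of the first removal out of this order, or $\tau$ if there is none. Until then only the sets $[n]$ are displayed. Let $\tau_n$ count the displays of $[n]$ up to $\tau^\circ$.

A first wrong removal requires $W(i)\le W(i+1)$ for an active pair at some time $t\ge M_K$. By Azuma's inequality and a sum over $t$, its probability is exponentially small in $L$. By (4), $\mathbb E(\tau-\tau^\circ)=o(1)$.

At time $\min\{T_m,\tau^\circ\}$, the sum $\sum_{j<m}(W(j)-W(m))$ is $O(L)$, and it equals $Y_m$ if no removal is wrong. Optional stopping gives $\sum_{n\ge m}d_m([n])\,\mathbb E\tau_n=L/\theta+O(1)$. The matrix of (2) has bounded entries, and its diagonal is bounded below by Lemma 2. Hence $\mathbb E\tau_n=t_nL/\theta+O(1)$.

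By Azuma's maximal inequality, with probability $1-O(L^{-4})$ the martingale parts of these sums stay within $L^{2/3}$ up to time $\min\{\tau^\circ,\lceil2M_K/\varepsilon^2\rceil\}$. On this event $\tau^\circ<\lceil2M_K/\varepsilon^2\rceil$, since otherwise $G_2$ would exceed $M_K$. If also no removal is wrong, the same linear system holds for the $\tau_n$ with error $O(L^{2/3})$. ∎

**Remark 1 (Sharpness of $K-1$).** Take a common threshold $M$. Let $E_m$ be the event that the first removals are $K,\dots,m+1,1$. This is the correct order for the OA instance that ranks item 1 in position $m$ and keeps the other items in order. By Lemma 4, $E_m$ has probability $1-o(1)$ under that instance as $M\to\infty$. On $E_m$, the likelihood ratio of the original OA instance to that one, at time $T_m$, is $p^{Y_m}=p^M$. The events $E_2,\dots,E_K$ are disjoint. So the error probability of NE under OA is $(K-1-o(1))p^M$.

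### A.5. Proof of Proposition 2

Since $\varphi(x)\ge p^x$, Jensen's inequality gives $\sum_k\mu_k\theta m_k\ge L+H$ at every feasible point of (3). This is the lower bound.

Let $x_k=(L+\log(1/\mu_k))/\theta$. The point $m_k=\lceil x_k\rceil$ is feasible and costs at most $w$ more than $(L+H)/I^{\rm OA}$. Next, $\varphi(x)=\mathbb Ep^{\lfloor x+U\rfloor}\le e^{\theta^2/8}p^x$ by Hoeffding's lemma. So for $\delta\le p$, the point $m_k=x_k+\theta/8$ is feasible too. Since $w\le1+3/\theta$, we have $w\min\{1,\theta/8\}\le11/8$.

For the entropy, let $\pi_2=2/3$ and $\pi_m=2/(3m(m-1))$ for all $m\ge3$. Set $\mu_m=0$ for $m>K$. By Lemma 1(b), $\mu_m/\pi_m$ is nonincreasing, while $\log(1/\pi_m)$ is increasing. Gibbs' inequality and Chebyshev's association inequality give
$$H\le\sum_m\mu_m\log(1/\pi_m)\le\sum_m\pi_m\log(1/\pi_m)=1.538\ldots\qquad∎$$

We also record a continuity bound. Since $-\varphi'\ge\varepsilon\varphi$ almost everywhere, adding $s/\varepsilon$ to every $m_k$ shows that

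$$
T_*(e^{-s}\delta)\le T_*(\delta)+ws/\varepsilon,\qquad s\ge0. \tag{13}
$$

### A.6. Proof of Theorem 1

The thresholds of GNE satisfy $\varepsilon M_K\le\Lambda+6\log\Lambda+2\le2\Lambda$. If $\Lambda>30$, they also satisfy $\varepsilon M_2\ge\Lambda-1$, because $m_2\ge L/\theta$. Averaging over $U$ gives $\mathbb EM_k\le m_k$ for $k\le N$, and

$$
\sum_{k\le\min\{K,N\}}\mathbb Ep^{M_k}\le(1-2/\Lambda)\delta+N\delta\Lambda^{-6}\le(1-1/\Lambda)\delta. \tag{14}
$$

**Step 1 (Reduction to at most $N$ items).** Suppose $K>N$. We reduce to a run of Algorithm 1 on a $p$-separable instance with at most $N$ items. The reduction adds at most $\delta/\Lambda$ to the error and at most $C\Lambda^{-1/2}/\varepsilon^2$ to the expected time.

*Case $\varepsilon\ge\Lambda^{-2}$.* Here $M_K=M_N\le2\Lambda^3<N$. So the first stage lasts exactly $M_K$ votes, after which all items without a vote are removed. Let $F$ be the event that these votes all fall in $[N]$. Given $F$, the stopping time and recommendation have the same law as in a run on $[N]$. That run uses $f(\cdot|[K])$ conditioned on $[N]$ for the full set, and $f$ for smaller sets.

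By the mixture in Lemma 2, and since $\theta N\ge L+\Lambda^2/2$,
$$\mathbb P(F^c)\le M_Kp^N\le2\Lambda^3\delta e^{-\Lambda^2/2}\le\delta\Lambda^{-8}.$$
At most $M_K$ items receive a vote. By (4), the expected time given $F^c$ is at most $3M_K^2/\varepsilon^2\le12\Lambda^6/\varepsilon^2$. This proves the claim in this case.

*Case $\varepsilon<\Lambda^{-2}$.* Now screening is used, and $L\le2\Lambda$. Lemma 2 gives $f(1|S)\ge\varepsilon/b_{|S|}\ge\varepsilon$ whenever $1\in S$. So the first round loses item 1 with probability at most $e^{-4\Lambda}$.

A halving round on $n$ items loses item 1 only if some $j$ with $f(j|S)\le p^{n/2}f(1|S)$ receives at least as many votes. In $t$ votes, Chernoff's bound limits the probability of this, for a given $j$, to
$$\exp\Big(-t\big(\sqrt{f(1|S)}-\sqrt{f(j|S)}\big)^2\Big)\le\exp(-t\varepsilon b_n/16),$$
where we used $1-p^{n/4}\ge b_n/4$. The round thus fails with probability at most $e^{-4\Lambda}/n$. The total screening error is at most $2e^{-4\Lambda}\le\delta/\Lambda$.

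The first round takes at most $5\varepsilon^{-3/2}$ votes. The later sizes $n$ decrease geometrically and lie in $(N,5\varepsilon^{-3/2}]$. Since $1/b_n\le1+1/(n\varepsilon)$, screening takes at most

$$
5\varepsilon^{-3/2}+C\sum_n(\Lambda+\log n)\Big(\frac1\varepsilon+\frac1{n\varepsilon^2}\Big)\le C\varepsilon^{-7/4}+\frac{C}{\Lambda^{3}\varepsilon^{2}}\le\frac{C}{\Lambda^{1/2}\varepsilon^2}
$$

votes.

**Step 2 (Conclusion).** Step 1, Proposition 1 and (14) show that GNE is $\delta$-PAC.

Suppose $\Lambda\ge\Lambda_1$ and $p\ge\Lambda^{-1/40}$. Apply Proposition 4 given $U$, and then (13). This gives
$$\mathbb E_f\tau\le T_*(\delta)+C\Lambda^{-1/100}/\varepsilon^2.$$
That proves (ii). By Proposition 2, it also proves (i) in this range.

In the remaining range, $\log\Lambda/\theta\le\max\{\log\Lambda_1/\varepsilon,\,40\}$. Proposition 1 then gives

$$
\mathbb E_f\tau\le w(\bar m+1)+\frac{w(1+\log N)}{\theta}+\frac C{\varepsilon^2}\le\frac L{I^{\rm OA}}+\frac C{\varepsilon^2},
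$$

which completes (i).

For (iii), fix $K$ and $p$ and let $\delta$ be small, so that $K\le N$. We have $m_k\ge L/\theta$ and $\sum_kw_km_k\le wL/\theta+O(1)$. Hence $M_k=L/\theta+O(1)$, and Lemma 4 applies. Larger $\delta$ are covered by (i). ∎

## Appendix B. Proof of Theorem 2

It suffices to consider a sequence $\delta\to0$ along which $\sup_f\mathbb E_f\tau\le T_*(\delta)+1$. Draw a ranking $\sigma$ uniformly and run the policy on its OA instance. Write $\mathbb P$ for the joint law, and label items by their rank in $\sigma$. Call a display *off* if it is not one of $[2],\dots,[K]$, and let $N_{\rm off}$ count the off displays.

**Step 1 (Likelihood ratios).** As in Feng et al. (2022), let $\sigma^m$ be the ranking obtained by moving item $m$ to the top. Let $\theta X_m$ be the log-likelihood ratio of $\sigma$ to $\sigma^m$ at time $\tau$.

If $m$ is the $i$th best item of the displayed set $S$, then $X_m$ rises by 1 when a better item is chosen and falls by $i-1$ when $m$ is chosen. The mean change is $a_i/b_{|S|}$. In all other cases $X_m$ does not change. In particular $X_m$ is an integer.

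For $S=\{s_1<\dots<s_n\}$, Lemma 1 gives $\sum_{i\ge2}w_{s_i}a_i\le b_n$, with equality only for $S=[n]$. Hence, for some $c=c(K,p)>0$,

$$
\sum_mw_m\mathbb EX_m\le\mathbb E\tau-c\,\mathbb EN_{\rm off}. \tag{15}
$$

For any event $E$, Jensen's inequality gives

$$
\mathbb E[p^{X_m};E]\le v\quad\Longrightarrow\quad\theta\,\mathbb E[X_m;E]\ge\mathbb P(E)\log\big(\mathbb P(E)/v\big). \tag{16}
$$

Let $\mathcal C$ be the event of a correct recommendation. By change of measure, we may take $v=\delta$ if $E\subseteq\mathcal C$, and $v=1$ in any case. Using $\mathcal C$ and its complement, we get $\theta\,\mathbb EX_m\ge L-o(1)$. By (15) and Proposition 2, $\mathbb EN_{\rm off}=O(1)$.

**Step 2 (The data reveal the ranking).** We have $\mathbb P(\mathcal C,\ \theta X_K\le L/2)\le\sqrt\delta$. Also, $X_K$ is at most $N_{\rm off}$ plus the number of full displays. So with probability $1-o(1)$, there are at least $\lceil\sqrt L\rceil$ full displays.

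Let $\hat\sigma$ rank the items by their votes in the first $\lceil\sqrt L\rceil$ full displays. Leave it undefined if there are fewer such displays or if there are ties. These votes can be drawn in advance as an i.i.d. sequence, so $\mathbb P(\hat\sigma=\sigma)\to1$. The event $\mathcal B=\mathcal C\cap\{\hat\sigma=\sigma\}$ thus has probability $1-o(1)$.

**Step 3 (One error budget).** By change of measure,

$$
\sum_m\mathbb E[p^{X_m};\mathcal B]=\frac1{K!}\sum_\sigma\sum_m\mathbb P_{\sigma^m}(\hat\sigma=\sigma,\ \text{the top item of $\sigma$ is recommended})\le\delta .
$$

To see the inequality, fix a ranking $\sigma'$. The $K-1$ pairs $(\sigma,m)$ with $\sigma^m=\sigma'$ have distinct $\sigma$. Their events are therefore disjoint, and each is an error under $\sigma'$.

Since $X_m$ is an integer and $\varphi$ is convex, it follows that $\sum_m\varphi(\mathbb E[X_m|\mathcal B])\le\delta/\mathbb P(\mathcal B)$. For small $\delta$, this forces each conditional mean to be at least 1. By (3) and (13),
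$$\sum_mw_m\mathbb E[X_m|\mathcal B]\ge T_*\big(\delta/\mathbb P(\mathcal B)\big)\ge T_*(\delta)-o(1).$$

Apply (16) on $\mathcal C\setminus\mathcal B$ and on $\mathcal C^c$, and substitute into (15):

$$
\mathbb E\tau-c\,\mathbb EN_{\rm off}\ge\mathbb P(\mathcal B)\,T_*(\delta)+\mathbb P(\mathcal C\setminus\mathcal B)\frac L{I^{\rm OA}}-o(1)=T_*(\delta)-o(1). \tag{17}
$$

The last equality uses $T_*(\delta)=L/I^{\rm OA}+O(1)$ and $\delta L\to0$. This proves the first claim.

**Step 4 (The class $\mathcal H$).** Suppose the worst case is $T_*(\delta)+o(1)$. Then (17) gives $\mathbb E_\sigma N_{\rm off}\to0$ for each of the finitely many rankings.

Let $f\in\mathcal H$ have ranking $\sigma$. Stop the policy just before its first off display, if there is one, and call the resulting time $\tau'\le\tau$. The stopped run has the same law under $f$ as under OA. With probability $1-o(1)$, it ends with a correct recommendation. Apply (16) at time $\tau'$ and for this $\sigma$, to that event and its complement. This gives $\theta\,\mathbb E_\sigma X_m(\tau')\ge(1-o(1))L$. By (15), $\mathbb E_f\tau\ge\mathbb E_\sigma\tau'\ge(1-o(1))L/I^{\rm OA}$. ∎

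## Appendix C. Proofs for Section 3.3

Call a function $e:S\to(0,\infty)$ *valid against $m$* if $\sum_xg(x|S)e(x)\le1$ for every $g\in\mathcal M_p$ whose best item is $m$. For such $e$ and $g$, Jensen's inequality gives

$$
\sum_xf(x|S)\log e(x)\le{\rm KL}\big(f(\cdot|S)\|g(\cdot|S)\big). \tag{18}
$$

Equality requires $f(\cdot|S)=g(\cdot|S)\,e$, and hence $\sum_xf(x|S)/e(x)=1$.

### C.1. Proof of Proposition 3

**The formula.** Use the notation of Section 3.3. Define $g_m(m|S)=c$ and $g_m(s_j|S)=cp^j$ for $1\le j\le\ell$, and let $g_m=f$ elsewhere.

Then $g_m$ is $p$-separable for the ranking that moves $m$ to the top. If $\ell<h$, this follows from $x_{\ell+1}\le cp^{\ell+1}$, which holds by maximality of $c$. If $\ell=h$, it follows from $x_0\le cp^h$, which holds because $x_0+\dots+x_h\ge x_0(1+p^{-1}+\dots+p^{-h})$. By construction, ${\rm KL}(f(\cdot|S)\|g_m(\cdot|S))=Q_m(S)$.

We next show that $e=f(\cdot|S)/g_m(\cdot|S)$ is valid against $m$. If $m\notin S$, then $e\equiv1$. Otherwise, separability and maximality of $c$ give $e(s_1)\ge\dots\ge e(s_\ell)\ge1$, and $e=1$ on the remaining items other than $m$.

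By Lemma 2, it suffices to check OA laws on $m$ followed by $k$ other items. The mean of $e$ is largest when these items carry the largest values of $e$, in decreasing order. For $k\le\ell$ that mean is $(x_0+\dots+x_k)/(c(1+\dots+p^k))\le1$. For $k>\ell$ it is exactly 1.

By (18), $g_m$ therefore minimizes the divergence on all display sets at once, among preferences with best item $m$. This proves the formula.

**$I^{\rm N}(f)>I^{\rm OA}$ outside $\mathcal H$.** For later use we allow zero choice probabilities in this paragraph. Subtracting consecutive rows of (2) gives

$$
d_n([n])\,t_n=n\sum_{k>n}\big(f(n|[k])-f(n+1|[k])\big)t_k,\qquad n<K.
$$

So $t_K>0$ and all $t_n\ge0$. All $t_n$ are positive if $f(\cdot|[K])$ has full support. Weighting the rows of (2) by $w_m$ gives
$$w=\sum_nt_n\sum_{m\le n}w_md_m([n]).$$
By Lemmas 1 and 2, each inner sum is at least 1, and exceeds 1 unless $f(\cdot|[n])$ is OA. If $f\notin\mathcal H$, some $n$ has $t_n>0$ and a law that is not OA. Indeed, either $n=K$ works, or $f(\cdot|[K])$ is OA and all $t_n$ are positive. Thus $\sum_nt_n<w$.

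**$I_*(f)>I^{\rm N}(f)$ outside $\mathcal H$.** For $m\le n$, define $e^{\rm N}_m$ on $[n]$ to be $1/p$ on $[m-1]$, $p^{m-1}$ at $m$, and 1 elsewhere. It is valid against $m$, because any $g$ with best item $m$ gives $[m-1]$ mass at most $(p+\dots+p^{m-1})\,g(m|[n])$. So (18) gives $Q_m([n])\ge\theta d_m([n])$. Moreover

$$
\sum_x\frac{f(x|[n])}{e^{\rm N}_m(x)}-1=(p^{1-m}-1)f(m|[n])-\varepsilon\sum_{j<m}f(j|[n]).
$$

By separability, the right side vanishes only if $f(j|[n])$ is proportional to $p^{j-1}$ on $[m]$. Call $m$ *tight* if this proportionality holds for all $n\ge m$.

Give each set $[n]$ mass $t_n>0$. By (2), $\sum_nt_nQ_m([n])\ge\theta$ for every $m$, and the inequality is strict unless $m$ is tight. Choose $n$ such that $f(\cdot|[n])$ is not OA. Then $n$ is not tight. Lower its mass by a small $s>0$. If there is a tight index below $n$, let $k$ be the largest one, and raise the mass of $[k]$ by $sq$, where $q=\sum_{j\le k}f(j|[n])<1$.

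For $m\le k$ we have $d_m([n])=q\,d_m([k])$. Indices $m>n$ are not affected. So the inequalities for all tight indices still hold. The others hold if $s$ is small. The total mass has decreased, which proves $I_*(f)>I^{\rm N}(f)$. ∎

### C.2. Proof of Theorem 3

Fix $K$ and $p$. A *$B$-test* consists of an item $i$, a distribution $\lambda$ on display sets, and, for each $m\ne i$ and each $S$, a function $e_{m,S}$ that is valid against $m$ and has $|\log e_{m,S}|\le B$. Its *rate* under a table $q$ of choice probabilities is
$$\min_{m\ne i}\sum_S\lambda(S)\sum_xq(x|S)\log e_{m,S}(x).$$
Let $I_B(q)$ be the largest rate of a $B$-test. It exists by compactness.

Appendix C.1 gives two lower bounds. Taking $\lambda([n])\propto t_n$, with the functions $e^{\rm N}_m$ where they are defined and the constant 1 elsewhere, shows that $I_B(f)\ge I^{\rm N}(f)$ for $B\ge K\theta$. The functions $f/g_m$ show that $I_B(f)\ge I_*(f)$ once $B$ is large, depending on $f$.

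> **Algorithm 3: GNE with a pilot.** Given a tolerance $\alpha$, put $B=1/\alpha$ and $n_0=\lceil\sqrt L\rceil$.
> 1. Display the full set $n_0$ times and sort the items by votes. For $2\le k<K$, display the first $k$ items $n_0$ times. If all empirical frequencies are within $\alpha$ of OA for this order, the pilot *passes*: go to Step 4.
> 2. Display every set $n_0$ times afresh, obtaining an empirical table $\hat f$. Choose a $B$-test of rate $\hat I=I_B(\hat f)$ under $\hat f$. If $\hat I<I^{\rm OA}$, go to Step 4.
> 3. Display $\lceil(1+L^{-1/8})L/\hat I\rceil$ sets drawn independently from $\lambda$. If, for each $m\ne i$, the product of $e_{m,S}(x)$ over the new observations $(S,x)$ is at least $L/\delta$, recommend $i$ and stop.
> 4. Run GNE at level $(1-1/L)\delta$. Whenever it asks for a vote on a pilot set, supply the next unused pilot vote if there is one.

**Correctness.** Attach to each set an independent i.i.d. list of votes, which both the pilot and GNE read from the beginning. Steps 2 and 3 use separate votes. The run of GNE on these lists is defined whether or not Step 4 is reached, and it has its usual law. Call its length $\tau_G$. It errs with probability at most $(1-1/L)\delta$. By validity and Markov's inequality, Step 3 errs with probability at most $\delta/L$.

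**Choice of tolerance.** Let ${\rm dist}(f)$ be the largest absolute difference between a choice probability of $f$ and that of OA on $[2],\dots,[K]$. Take $\alpha\le1/(K\theta)$ so small that all tables within $2\alpha$ of OA on these sets have their consecutive gaps, and their $t_n$, bounded below by a positive constant.

The function $I^{\rm N}$ is continuous on the compact closure of $\mathcal M_p$. By Appendix C.1, there is $c_\alpha>0$ such that $I^{\rm N}(f)\ge I^{\rm OA}+c_\alpha$ whenever ${\rm dist}(f)\ge\alpha/2$. In what follows $\alpha$ is fixed, $L\to\infty$, and all estimates are uniform in $f$.

**A good event.** Let $\mathcal A$ be the event that all of the following hold:

- The frequencies in the first $n_0$ entries of each list, and those in Step 2, are within $L^{-1/5}$ of $f$.
- The logarithm of each product in Step 3 is within $L^{2/3}$ of its conditional mean.
- If ${\rm dist}(f)\le2\alpha$, the high-probability event of Lemma 4 holds for the run of GNE.

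By Hoeffding's inequality and Lemma 4, $\mathbb P(\mathcal A^c)=O(L^{-4})$. We always have $\tau\le\tau_G+O(L)$. By (4), the conditional expected remaining time of GNE is always $O(L)$, so $\mathbb E\tau_G^2=O(L^2)$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes $o(1)$ to $\mathbb E\tau$.

**The two branches.** Suppose $\mathcal A$ holds and the pilot passes. Then its order is the true ranking and ${\rm dist}(f)\le2\alpha$. GNE displays each $[n]$ at least $n_0$ times, so it uses every pilot vote. Hence $\tau=\tau_G=(1+o(1))L/I^{\rm N}(f)$.

Suppose instead that $\mathcal A$ holds and the pilot fails. Then ${\rm dist}(f)>\alpha/2$. The rate of any $B$-test differs by at most $KBL^{-1/5}$ between $f$ and $\hat f$. Hence $\hat I=I_B(f)+o(1)>I^{\rm OA}$. Each product in Step 3 has logarithm at least $L+L^{7/8}-O(L^{4/5})\ge L+\log L$. So the policy stops there, with $\tau=(1+o(1))L/I_B(f)$.

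Combining the two branches gives three bounds:

- If ${\rm dist}(f)\le\alpha/2$, then $\mathbb E\tau\le\mathbb E\tau_G+o(1)\le T_*(\delta)+o(1)$, by Theorem 1(ii) and (13).
- If ${\rm dist}(f)>\alpha/2$, then $\mathbb E\tau\le(1+o(1))L/(I^{\rm OA}+c_\alpha)$, which is below $T_*(\delta)$ for small $\delta$.
- If ${\rm dist}(f)>2\alpha$, then $\mathbb E\tau\le(1+o(1))L/I_B(f)$.

**Letting the tolerance vanish.** For all integers $j$ from some $j_0$ on, choose $\delta_j\downarrow0$ such that, with $\alpha=1/j$ and $\delta\le\delta_j$, the three bounds hold and each $o(1)$ in them is at most $1/j$. Use Algorithm 3 with $\alpha=1/j$ when $\delta_{j+1}<\delta\le\delta_j$. Use GNE when $\delta>\delta_{j_0}$.

This family has worst case at most $T_*(\delta)+o(1)$, with equality by Theorem 2. For $\delta\le\delta_{j_0}$ its worst case is at most $T_*(\delta)+1$, so it satisfies Theorem 1(i) by Proposition 2.

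For a fixed $f\notin\mathcal H$, eventually ${\rm dist}(f)>2\alpha$ and $I_B(f)\ge I_*(f)$. The third bound and Fact 1 then give the limit $1/I_*(f)$. For $f\in\mathcal H$, the limit $1/I^{\rm OA}$ follows from the worst-case bound and Theorem 2.

The bound (1) holds on $\mathcal H$ by Theorem 1(i), and outside $\mathcal H$ because $I_*(f)>I^{\rm N}(f)$. Finally, Fact 1 and Theorem 2 show that no PAC family with worst case $T_*(\delta)+o(1)$ has a smaller coefficient at any instance. ∎
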